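# Learning Balanced Halfspace Cuts from Similar Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Class labels are often unavailable when pairs of instances that belong together are easy to collect. The balanced halfspace cut problem asks for a balanced halfspace that separates as few such pairs as possible. For Gaussian-like marginals, the best known algorithm returns a polynomial threshold function of error $O(\sqrt{\mathrm{OPT}+\varepsilon})$ in time $d^{\mathrm{poly}(1/\varepsilon)}$. Whether time $\mathrm{poly}(d,1/\varepsilon)$ is possible was left open, even for Gaussian marginals and $\mathrm{OPT}=0$.

In this paper, we give a proper polynomial-time approximation scheme. For subgaussian, anti-concentrated marginals with arbitrary dependence inside a pair, it returns a halfspace of error $\mathrm{OPT}+\varepsilon$. Its analysis rests on a central limit theorem for pseudo-expectations along subgaussian directions. We also answer the open question negatively under the Learning with Errors (LWE) assumption, even when any efficiently computable cut is allowed. If LWE is nearly exponentially hard, time $d^{(1/\varepsilon)^{2-c}}$ is impossible for every $c>0$.

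## 1 Introduction

Many learning tasks provide pairs of related instances in place of class labels. Examples include two views of one object in co-training [6], pairs annotated as similar [3], and a query with its nearest neighbor [15]. A natural goal is to find a classifier that keeps most pairs together without being nearly constant. For linear classifiers, Khanna, Padaki and Waingarten [15] formalized this goal as the *balanced halfspace cut* problem.

They proved that proper learning is NP-hard for arbitrary distributions, and gave an improper learner for Gaussian-like marginals. Two gaps remain. Their learner does not output a halfspace and loses a square root in the error. In addition, the exponent of its running time grows with the accuracy. They ask whether this growth can be avoided, and single out the case of standard Gaussian marginals with a halfspace that separates no pair.

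In this paper, we close the first gap for subgaussian marginals and show that the second is inherent under LWE.

Our findings are organized as follows. Section 3.1 explains why plain Gaussian rounding loses a square root, and introduces a concentration property that prevents the loss. Section 3.2 shows how to enforce this property without raising the degree of the relaxation. Section 3.3 shows that it makes Gaussian rounding preserve the moments of every subgaussian projection. Section 3.4 derives the approximation scheme, and Section 3.5 gives the lower bound.

## 2 Related Works and Preliminaries

This section describes the problem, earlier results and the tools we use. We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms. The letter $C$ denotes absolute constants, and $d\ge2$. As is customary, we use real arithmetic and suppress the numerical precision of sampling and of bounded convex programs.

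### 2.1 Balanced Halfspace Cut Setting

The learner receives independent samples from a distribution $\mathcal D$ of pairs $(x,y)\in\mathbb R^d\times\mathbb R^d$. For a cut $f:\mathbb R^d\to\{0,1\}$, define
$$\mathrm{err}(f)=\Pr[f(x)\ne f(y)],\qquad \mathrm{bal}(f)=\min_{b\in\{0,1\}}\Pr[f(y)=b].$$
A halfspace is $f_{w,\theta}(x)=\mathbf 1[\langle w,x\rangle\ge\theta]$ with $|w|=1$. Let $\mathrm{OPT}_\beta$ be the infimum of the error over halfspaces of balance at least $\beta$.

**Definition 2.1.** Let $L\ge1$. A random vector $z$ is *$L$-subgaussian* if $\mathbb E\exp(\langle a,z\rangle^2/L^2)\le2$ for every unit $a$. The distribution $\mathcal D$ is *$L$-regular* if each $z\in\{x,y\}$ is $L$-subgaussian and satisfies
$$\Pr[|\langle a,z\rangle-\theta|\le t]\le Lt$$
for all unit $a$, all $\theta$ and all $t>0$.

The definition does not restrict how $x$ and $y$ depend on each other. Every coupling of two standard Gaussians is $2$-regular.

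### 2.2 Improper Learning with Polynomial Thresholds

The algorithm of [15] applies when halfspaces have low-degree polynomial approximations under both marginals. In time $d^{\mathrm{poly}(1/\varepsilon)}$, it returns an $\Omega(1)$-balanced polynomial threshold function of error $O(\sqrt{\mathrm{OPT}+\varepsilon})$. Under the Small-Set Expansion Hypothesis, the square root is necessary if polynomial approximability is the only assumption. Section 1.2 of [15] asks whether the time can be reduced to $d^{\mathrm{polylog}(1/\varepsilon)}$ or $\mathrm{poly}(d,1/\varepsilon)$. Footnote 5 there poses the Gaussian case with $\mathrm{OPT}=0$.

For labeled Gaussian examples, a proper approximation scheme [12] and LWE-based lower bounds [13, 22] are known. Those lower bounds need label noise, since the noiseless labeled problem is a linear program.

### 2.3 Pseudo-Expectations and Optimization Tools

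A *pseudo-expectation* of even degree $K$ is a linear functional $\tilde{\mathbb E}$ on polynomials in $w\in\mathbb R^d$ of degree at most $K$. It satisfies $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}p^2\ge0$ and $\tilde{\mathbb E}[(|w|^2-1)p]=0$ whenever the degrees permit.

Evaluation at a unit vector is an example. Every pseudo-expectation obeys the Cauchy–Schwarz inequality and assigns monomials values in $[-1,1]$. We write
$$\widetilde{\mathrm{Var}}(p)=\tilde{\mathbb E}p^2-(\tilde{\mathbb E}p)^2,\qquad m=\tilde{\mathbb E}w,\qquad \Sigma=\tilde{\mathbb E}(w-m)(w-m)^\top.$$
Note that $\operatorname{tr}\Sigma=1-|m|^2$. We use three published results.

**Fact 2.2** ([11]). If $z$ is centered and $L$-subgaussian, then for every integer $j\ge1$ the polynomial $(Cj)^jL^{2j}|v|^{2j}-\mathbb E\langle v,z\rangle^{2j}$ is a sum of squares in $v$.

**Fact 2.3** ([19]). There is an absolute constant $c_0\in(0,1]$ with the following property. Given a real bilinear form on square matrices, a polynomial-time algorithm finds orthogonal $U,V$ attaining at least $c_0$ times its maximum over pairs of orthogonal matrices.

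**Fact 2.4** ([2, 23]).

(a) On a compact convex set of diameter $D$, projected online gradient descent has regret $O(DG\sqrt N)$ against $N$ linear losses with gradient norms at most $G$.

(b) Let $A_1,\dots,A_J$ be symmetric $n\times n$ matrices of norm at most $1$, with $J\ge\log n$. Let $\rho_j\propto\exp(\sqrt{\log n/J}\sum_{i<j}A_i)$ have trace one. Then every unit $v$ satisfies
$$\sum_j\big(v^\top A_jv-\operatorname{tr}A_j\rho_j\big)\le2\sqrt{J\log n}.$$

### 2.4 Learning with Errors (LWE)

Fix a modulus $100n\le q\le\mathrm{poly}(n)$ and an error distribution on the integers in $[-q/100,q/100]$. A secret $s$ is drawn uniformly from $\{\pm1\}^n$. The problem $\mathrm{LWE}_n$ is to distinguish samples $(a,\langle a,s\rangle+e\bmod q)$, with $a$ uniform in $\mathbb Z_q^n$, from uniform samples. The number of samples is limited only by the running time.

A standard choice is a prime $q\approx n^3$ and a discrete Gaussian error of width $q/n$, with its exponentially small tail removed. Binary-secret LWE is at least as hard as ordinary LWE [20], up to a logarithmic loss in dimension and a polynomial change in noise [7, 18]. No algorithm with time $2^{O(n^\alpha)}$ is known for any $\alpha<1$.

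## 3 The Proposed Method and Analysis

This section presents the method, its guarantee and the lower bound. All proofs are in Appendix A.

### 3.1 Plain Gaussian Rounding

A simple approach is to optimize over pseudo-expectations and then draw $w\sim\mathcal N(m,\Sigma)$. It can fail even for an actual distribution over good directions.

Let $x$ be standard Gaussian, and obtain $y$ by resampling each coordinate with probability $\alpha$. Every direction $\pm e_i$ has error $\alpha/2$. The uniform distribution on these directions has covariance $I/d$. As $d\to\infty$, Gaussian rounding therefore has error $\arccos(1-\alpha)/\pi=\Theta(\sqrt\alpha)$.

In this example, $w^\top Aw$ has constant variance for a diagonal sign matrix $A$. We will show that such fluctuations are the only obstacle.

**Definition 3.1.** A pseudo-expectation is *$\delta$-concentrated* if
$$\widetilde{\mathrm{Var}}\langle a,w\rangle\le\delta\quad\text{and}\quad\widetilde{\mathrm{Var}}(w^\top Aw)\le\delta\qquad\text{whenever }|a|\le1,\ \|A\|\le1.$$

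### 3.2 Finding a Concentrated Pseudo-Expectation

**Theorem 3.2.** Let $K\ge4$ be even and $\delta\in(0,1/2)$. Let $\mathcal K$ be the set of degree-$K$ pseudo-expectations satisfying $d^{O(K)}$ given linear inequalities. Suppose $\mathcal K$ contains evaluation at some unit vector. Then a $\delta$-concentrated member of $\mathcal K$ can be found with probability $0.99$ in time $d^{O(K+\delta^{-1}\log(1/\delta))}$.

Variance is usually reduced by conditioning or reweighting [4, 5], which spends degree at every step. We instead guess $O(\log d/\delta)$ hints about the unknown solution, and each guess is useful with probability $\Omega(\delta)$. The reason that logarithmically many hints suffice is the one behind online learning of quantum states [1] and the covering nets of [8].

### 3.3 Gaussian Approximation along Subgaussian Directions

**Theorem 3.3.** Let $k\ge3$ and $T\ge2$ be integers. Let $\tilde{\mathbb E}$ have degree $8k$ and be $T^{-24k}$-concentrated. For every $L$-subgaussian $z$ and every $j\le k$,
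$$\mathbb E_z\Big|\tilde{\mathbb E}\langle w,z\rangle^j-\mathbb E_{w\sim\mathcal N(m,\Sigma)}\langle w,z\rangle^j\Big|\le(kL)^{Ck}\,T^{-1/4}.$$

The bound does not depend on the dimension. Classical results show approximate normality along a uniformly random direction [10]. They do not suffice here, because we need directions such as the sum $x+y$ and the difference $x-y$ of a pair. These may lie in a set of exponentially small Gaussian measure, even when $x$ and $y$ are Gaussian.

The proof adapts the Gaussian perturbation idea from Latała's analysis of chaoses [16]. It combines this idea with a mutual-information bound in the style of Russo and Zou [21].

### 3.4 Error Analysis of the Learned Halfspace

Define the mixed moments $M_{ab}(w)=\mathbb E[\langle w,x\rangle^a\langle w,y\rangle^b]$. The method has four steps.

1. Estimate the polynomials $M_{ab}$ for $a+b\le k$, where $k=\mathrm{poly}(L/\varepsilon)$.
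2. For each point of a grid of possible moment values, seek a concentrated pseudo-expectation with approximately those values.
3. For each one found, draw $w\sim\mathcal N(m,\Sigma)$ and keep $w/|w|$ as a candidate.
4. Select the best candidate and threshold on fresh samples.

**Theorem 3.4.** Let $\mathcal D$ be $L$-regular, $\beta\in(0,1/2]$ and $\varepsilon\in(0,1)$. In time $d^{\exp(\mathrm{poly}(L/\varepsilon))}$, with probability at least $0.9$, the method outputs a halfspace $f$ with
$$\mathrm{err}(f)\le\mathrm{OPT}_\beta+\varepsilon,\qquad \mathrm{bal}(f)\ge\beta-\varepsilon.$$
If $y$ is known to be standard Gaussian, one can require $\mathrm{bal}(f)\ge\beta$.

For fixed $L$ and $\varepsilon$, the running time is polynomial. Thus neither improper learning nor the square-root loss is necessary for regular distributions.

### 3.5 Analysis of the Computational Cost

We next show that the exponent must grow with the accuracy, even in the most favorable case.

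**Theorem 3.5.** Fix $\beta_0\in(0,1/2]$. Let $n$ be sufficiently large, $d\ge n$ and $\varepsilon_n=1/(\sqrt n\log^{11}n)$. Consider distributions $\mathcal D$ such that

- both marginals are exactly $\mathcal N(0,I_d)$, and
- some halfspace through the origin has error exactly zero.

Suppose that on every such $\mathcal D$, with probability $2/3$, an algorithm outputs a cut $f$ of any form with $\mathrm{bal}(f)\ge\beta_0$ and $\mathrm{err}(f)\le\varepsilon_n$. Suppose that running the algorithm and evaluating $f$ each take time at most $\mathcal T$. Then $\mathrm{LWE}_n$ can be solved with advantage $1/2$ in time $\mathcal T\cdot\mathrm{poly}(d)$.

**Corollary 3.6.** Consider the task of Theorem 3.5 with target error $\varepsilon$.

1. If LWE has no polynomial-time algorithm, time $\mathrm{poly}(d,1/\varepsilon)$ is impossible.
2. If LWE has no $2^{O(n^\alpha)}$-time algorithm for some $\alpha>0$, time $d^{O((1/\varepsilon)^c)}$ is impossible for every $c<2\alpha$. In particular, time $d^{\mathrm{polylog}(1/\varepsilon)}$ is impossible.
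3. If that hypothesis holds for every $\alpha<1$, time $\mathrm{poly}(d)$ is impossible at $\varepsilon=(\log d)^{-1/2-c}$ for every $c>0$.

Under these assumptions, the running-time questions of [15] have negative answers. Since the hard instances have $\mathrm{OPT}=0$, the same bounds apply to a guarantee $r(d)\cdot\mathrm{OPT}+\varepsilon$ for any function $r$.

## 4 Conclusion

In this paper, we studied learning a balanced halfspace from similar pairs. For regular distributions, we obtained error $\mathrm{OPT}+\varepsilon$ with a halfspace, in polynomial time for each fixed $\varepsilon$. We also showed that, under LWE, no fully polynomial algorithm exists, even for Gaussian marginals, a perfect cut and improper output. Determining the optimal exponent is a natural next step (Appendix B).

## References

[1] S. Aaronson, X. Chen, E. Hazan, S. Kale, A. Nayak. Online learning of quantum states. NeurIPS, 2018.

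[2] S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC, 2007.

[3] H. Bao, G. Niu, M. Sugiyama. Classification from pairwise similarity and unlabeled data. ICML, 2018.

[4] B. Barak, P. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. STOC, 2017.

[5] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS, 2011.

[6] A. Blum, T. Mitchell. Combining labeled and unlabeled data with co-training. COLT, 1998.

[7] Z. Brakerski, A. Langlois, C. Peikert, O. Regev, D. Stehlé. Classical hardness of learning with errors. STOC, 2013.

[8] F. Brandão, A. Harrow. Estimating operator norms using covering nets. Preprint, 2015.

[9] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC, 2021.

[10] P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. Annals of Statistics, 1984.

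[11] I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. STOC, 2025.

[12] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. COLT, 2021.

[13] I. Diakonikolas, D. Kane, L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. ICML, 2023.

[14] A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. FOCS, 2022.

[15] S. Khanna, A. Padaki, E. Waingarten. Learning partition trees for nearest neighbor search. arXiv:2607.09909, 2026.

[16] R. Latała. Estimates of moments and tails of Gaussian chaoses. Annals of Probability, 2006.

[17] M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. Bulletin des Sciences Mathématiques, 1994.

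[18] D. Micciancio. On the hardness of learning with errors with binary secrets. Theory of Computing, 2018.

[19] A. Naor, O. Regev, T. Vidick. Efficient rounding for the noncommutative Grothendieck inequality. Theory of Computing, 2014.

[20] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. Journal of the ACM, 2009.

[21] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[22] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT, 2023.

[23] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A: Proofs for Section 3

### A.1 Proof of Theorem 3.2

Let $w^*$ be the promised unit vector, and write $\hat w=(1,w)/\sqrt2$. For a positive semidefinite matrix $\rho$ of trace one, define
$$\ell_A(\tilde{\mathbb E})=\tilde{\mathbb E}\big(\hat w^\top A\hat w-\operatorname{tr}A\rho\big)^2.$$
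This is linear in $\tilde{\mathbb E}$. If $\ell_A(\tilde{\mathbb E})\le\delta/4$ for all symmetric $A$ with $\|A\|\le1$, then $\tilde{\mathbb E}$ is $\delta$-concentrated. To see this, take
$$A=\begin{pmatrix}0&a^\top\\a&0\end{pmatrix}\quad\text{and}\quad A=\begin{pmatrix}0&0\\0&A'\end{pmatrix}.$$
Set $\tau=c_0\delta/4$.

**Lemma A.1.** Given $\rho$, a procedure running in time $d^{O(K)}/\tau^2$ does one of the following. It finds a $\delta$-concentrated member of $\mathcal K$, or it draws a symmetric $A$ with $\|A\|\le1$ such that, with probability at least $\tau/32$,
$$\hat w^{*\top}A\hat w^*-\operatorname{tr}A\rho\ge\sqrt\tau/2.\tag{1}$$

*Proof.* For fixed $\tilde{\mathbb E}$, the map $A\mapsto\ell_A$ is a positive semidefinite quadratic form that depends only on the symmetric part of $A$. Its maximum on the operator-norm ball is attained at an orthogonal matrix.

Apply Fact 2.3 to the associated bilinear form. By Cauchy–Schwarz, one of the two returned matrices has $\ell$-value at least $c_0$ times the maximum. Let $A$ be its symmetric part. If $\ell_A\le\tau$, then $\tilde{\mathbb E}$ is $\delta$-concentrated.

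Run online gradient descent on $\mathcal K$, represented by moment vectors. At step $t$, compute $A_t$ as above for the current iterate. Stop if its value is at most $\tau$, and otherwise use $\ell_{A_t}$ as the loss.

The diameter and gradients are at most $d^{O(K)}$. If the procedure has not stopped after $N=d^{O(K)}/\tau^2$ steps, Fact 2.4(a) gives
$$\frac1N\sum_{t}\big(\hat w^{*\top}A_t\hat w^*-\operatorname{tr}A_t\rho\big)^2\ge\tau/2.$$
Each summand is at most $4$, so at least a $\tau/16$ fraction of them are at least $\tau/4$. Output $\pm A_t$ for a uniform index and a uniform sign. ∎

*Proof of Theorem 3.2.* Let $J=\lfloor16\log(d+1)/\tau\rfloor+1$. Call Lemma A.1 up to $J$ times, updating $\rho$ with the returned matrices as in Fact 2.4(b).

With probability at least $(\tau/32)^J$, every call either finds a concentrated member or satisfies (1). If all $J$ calls satisfied (1), then $J\sqrt\tau/2\le2\sqrt{J\log(d+1)}$, contrary to the choice of $J$. One run therefore succeeds with probability $d^{-O(\delta^{-1}\log(1/\delta))}$. Independent repetition completes the proof. ∎

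### A.2 Proof of Theorem 3.3

The quantity to be bounded is unchanged if $z$ is multiplied by an independent random sign. After doing so and rescaling by $O(L)$, we may assume
$$\mathbb E e^{\langle a,z\rangle}\le e^{|a|^2/2}\quad\text{for all }a.\tag{2}$$
Put $\Lambda=T^6$ and $\delta=T^{-24k}=\Lambda^{-4k}$. The symbol $B$ denotes a quantity bounded by $k^{Ck}$ and may change between occurrences.

We work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Concentration and $\operatorname{tr}\Sigma\le1$ give
$$\lambda_i\le\min\{\delta,1/i\}.$$

Let $u=w-m$, let $g\sim\mathcal N(0,\Sigma)$, and define
$$\omega=u+\mathrm i g,\qquad \mathbf E=\tilde{\mathbb E}_w\mathbb E_g,\qquad \kappa(c_1,\dots,c_j)=\mathbf E\prod_{l=1}^j\langle\omega,c_l\rangle.$$
Here the $c_l$ are real vectors and the pairing is bilinear. The form $\kappa$ is symmetric and multilinear. It is real because $g$ and $-g$ have the same law. We write $c^j$ for $j$ repeated arguments. Our main task is to prove
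$$\mathbb E|\kappa(z^k)|\le B/\sqrt T.\tag{3}$$

For a complex polynomial $p$, let $\|p\|_2^2=\mathbf E|p|^2$. This is a seminorm, and $|\mathbf E[pp']|\le\|p\|_2\|p'\|_2$. Let $r$ be the least power of two with $r\ge k$, and set
$$N(c)=\big(\mathbf E|\langle\omega,c\rangle|^{4r}\big)^{1/(4r)}.$$
For a product $p=\prod_l\langle\omega,c_l\rangle$ of at most $k$ linear forms, put $N_p=\prod_lN(c_l)$.

**Lemma A.2.** The following hold.

1. $\|\langle\omega,c\rangle\|_2^2=2c^\top\Sigma c$.
2. For real $A$ with $\|A\|\le1$ and every orthogonal projection $\Pi$,
$$\|u^\top Au-\operatorname{tr}A\Sigma\|_2\le3\sqrt\delta,\qquad \|\omega^\top A\omega\|_2\le7\sqrt\delta,\qquad \big\||\Pi\omega|^2-2\operatorname{tr}\Pi\Sigma\big\|_2\le5\sqrt\delta.$$
3. $\|p\|_2\le(\mathbf E|p|^4)^{1/4}\le N_p$.
4. $\tilde{\mathbb E}|\Pi u|^{2j}\le4^j$ for $j\le4k$. If $c$ is a centered, $O(s)$-subgaussian random vector, then $\mathbb EN(c)^{4r}\le(Cks)^{4r}$.

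*Proof.* Part 1 is immediate.

For part 2, we may take $A$ symmetric. The first bound follows from concentration and the identity
$$u^\top Au-\operatorname{tr}A\Sigma=(w^\top Aw-\tilde{\mathbb E}w^\top Aw)-2\langle Am,u\rangle.$$
Moreover,
$$\mathrm{Var}(g^\top Ag)=2\operatorname{tr}(A\Sigma A\Sigma)\le2\delta,\qquad \|u^\top Ag\|_2^2=\operatorname{tr}(A\Sigma A\Sigma)\le\delta.$$
The other two bounds follow by expanding $\omega^\top A\omega=u^\top Au-g^\top Ag+2\mathrm i\,u^\top Ag$ and $|\Pi\omega|^2=|\Pi u|^2+|\Pi g|^2$.

For part 3, pad the product with ones until it has $r$ factors, and apply Cauchy–Schwarz repeatedly.

For part 4, modulo $|w|^2=1$ we have
$$4-|\Pi u|^2=|w+m|^2+2(1-|m|^2)+|(I-\Pi)u|^2.$$
Hence $4^j-|\Pi u|^{2j}$ is a sum of squares modulo the same relation.

Next, $2^j(a^{2j}+b^{2j})-(a^2+b^2)^j$ is a nonnegative binary form, and so is a sum of squares. Substituting $a=\langle u,\Pi c\rangle$ and $b=\langle g,\Pi c\rangle$ and using Fact 2.2 gives
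$$\mathbb E_c\mathbf E|\langle\omega,\Pi c\rangle|^{2j}\le(Cj)^js^{2j}\big(\tilde{\mathbb E}|\Pi u|^{2j}+\mathbb E|\Pi g|^{2j}\big).\tag{4}$$
Finally, $\mathbb E|\Pi g|^{2j}\le(2j\operatorname{tr}\Pi\Sigma)^j$. Take $\Pi=I$ and $j=2r$. ∎

Below, we use part 4 and Hölder's inequality to bound moments of products of the $N(c)$.

**Lemma A.3.** Suppose the mutual information between $z$ and $Y$ is at most $\mathcal I$. If $0\preceq S(Y)\preceq I$ and $\operatorname{tr}S(Y)\le n$ always, then
$$\mathbb E\,z^\top S(Y)z\le4\mathcal I+2n.$$
For every vector $V(Y)$,
$$\mathbb E|\langle V(Y),z\rangle|\le\sqrt{(4\mathcal I+2)\,\mathbb E|V(Y)|^2}.$$

*Proof.* For fixed $S$ and a standard Gaussian $h$, (2) gives
$$\mathbb E e^{z^\top Sz/4}=\mathbb E e^{\langle S^{1/2}h,z\rangle/\sqrt2}\le\mathbb E e^{h^\top Sh/4}\le e^{\operatorname{tr}S/2}.$$
The Donsker–Varadhan inequality yields the first claim. For the second, take $S=VV^\top/|V|^2$ and apply Cauchy–Schwarz. ∎

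**Lemma A.4.** Let $p$ be a product of $k-2$ linear forms, and let $H=\mathbf E[\omega\omega^\top p]$. Then $\|H\|_*\le7\sqrt\delta\,N_p$.

Suppose also that $n\ge1/\delta$, and that $Q,Q'$ are orthogonal projections with $\|Q\Sigma Q\|\le1/n$ and $\|Q'\Sigma Q'\|\le\Lambda/n$. Then
$$\|QHQ'\|_F^2\le67\Lambda\sqrt\delta\,N_p^2/n.$$

*Proof.* By duality, $\|H\|_*=\sup_{\|A\|\le1}\mathbf E[(\omega^\top A\omega)p]$. The first claim thus follows from Lemma A.2.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the nonzero singular values of $QHQ'$, with left and right singular vectors $e_l$ and $f_l$. Put $s=\lceil\sqrt\delta\,n\rceil\le2\sqrt\delta\,n$. The small singular values satisfy
$$\sum_{l>s}\sigma_l^2\le\|H\|_*^2/s\le49\sqrt\delta\,N_p^2/n.$$
For the others,
$$\sigma_l=\mathbf E[\langle\omega,e_l\rangle\langle\omega,f_l\rangle p]\le\sqrt{2/n}\,\|\langle\omega,f_l\rangle p\|_2.$$
Let $\Pi=\sum_{l\le s}f_lf_l^\top$. Then $\operatorname{tr}\Pi\Sigma\le2\Lambda\sqrt\delta$, so Lemma A.2 gives $\||\Pi\omega|^2\|_2\le9\Lambda\sqrt\delta$. Therefore
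$$\sum_{l\le s}\sigma_l^2\le\frac2n\,\mathbf E\big[|\Pi\omega|^2|p|^2\big]\le18\Lambda\sqrt\delta\,N_p^2/n.\qquad∎$$

The next lemma is the key step. Heavy independent noise removes most of the information about $z$ from the first $k-1$ arguments of $\kappa$. By Lemma A.4, it does not greatly enlarge the resulting linear form.

**Lemma A.5.** Let $n\ge1/\delta$, and let $Q$ be a coordinate projection with $\|Q\Sigma Q\|\le1/n$. Let $\xi_1,\dots,\xi_{k-1}$ be projections of $z$ onto fixed subsets of the first $\Lambda n$ coordinates. Then
$$\mathbb E|\kappa(\xi_1,\dots,\xi_{k-1},Qz)|\le B/\sqrt\Lambda.$$

*Proof.* Let $Q'$ project onto the coordinates in $(n/\Lambda,\Lambda n]$, so that $\|Q'\Sigma Q'\|\le\Lambda/n$. Take independent standard Gaussian vectors $h_j$ on the coordinates up to $n/\Lambda$, and $h_j'$ on the range of $Q'$. Define
$$a_j=\xi_j+h_j,\qquad b_j=a_j+\Lambda h_j'.$$

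The mutual information between $z$ and $b=(b_j)_j$ is at most the expected relative entropy of $b$ given $z$ with respect to the noise alone. Each coordinate of $z$ has second moment at most one, so this is at most
$$\frac k2\Big(\frac n\Lambda+\frac{\Lambda n}{\Lambda^2}\Big)=\frac{kn}\Lambda.$$

For $c=(c_1,\dots,c_{k-1})$, let $V(c)=Q\,\mathbf E[\omega\prod_j\langle\omega,c_j\rangle]$. Cauchy–Schwarz gives $|V(c)|\le\sqrt{2/n}\prod_jN(c_j)$. Hence $\mathbb E|V(a)|^2\le B/n$.

Replacing the arguments one at a time gives
$$V(b)-V(a)=\sum_j\Lambda QH_jh_j',\qquad H_j=\mathbf E\Big[\omega\omega^\top\prod_{l<j}\langle\omega,b_l\rangle\prod_{l>j}\langle\omega,a_l\rangle\Big].$$
The matrix $H_j$ is independent of $h_j'$, and its $k-2$ arguments are $O(\Lambda)$-subgaussian. By Lemma A.4,
$$\mathbb E|\Lambda QH_jh_j'|^2=\Lambda^2\,\mathbb E\|QH_jQ'\|_F^2\le B\Lambda^{2k-1}\sqrt\delta/n\le B/n.$$
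Thus $\mathbb E|V(b)|^2\le B/n$.

Multilinearity gives $\mathbb E[V(b)\mid z]=V(\xi)$. By Jensen's inequality, Lemma A.3 and $n\ge\Lambda$,
$$\mathbb E|\langle V(\xi),z\rangle|\le\mathbb E|\langle V(b),z\rangle|\le\sqrt{(4kn/\Lambda+2)B/n}\le B/\sqrt\Lambda.\qquad∎$$

**Lemma A.6.** Let $n\ge1$ be an integer, and let $\xi$ be the projection of $z$ onto at most $n$ fixed coordinates. Let $Q$ be a coordinate projection with $\|Q\Sigma Q\|\le1/(\Lambda n)$. Then
$$\mathbb E|\kappa(\xi^{k-2},Qz,Qz)|\le B\Lambda^{-1/4}.$$

*Proof.* Form $b_1,\dots,b_{k-2}$ by adding independent standard Gaussian noise to $\xi$ on those coordinates. Together they have mutual information at most $kn/2$ with $z$. Put $p=\prod_j\langle\omega,b_j\rangle$ and $H=Q\,\mathbf E[\omega\omega^\top p]\,Q$. By Jensen's inequality, it suffices to bound $\mathbb E|z^\top Hz|$.

Let $\Pi$ project onto the eigenvectors of the $n$ nonzero eigenvalues of $H$ that are largest in absolute value, or all of them if there are fewer. Put $\nu=7\sqrt\delta\,N_p$, so that $\nu\ge\|H\|_*$. Let $S$ be $n/\nu$ times the matrix absolute value of $H(I-\Pi)$, with $S=0$ if $\nu=0$. Then $0\preceq S\preceq I$ and $\operatorname{tr}S\le n$. Moreover,
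$$|z^\top H(I-\Pi)z|\le\frac\nu n\,z^\top Sz,$$
$$|z^\top H\Pi z|=\big|\mathbf E[\langle\omega,\Pi z\rangle\langle\omega,Qz\rangle p]\big|\le\sqrt{\frac{2|\Pi z|^2}{\Lambda n}}\;N(Qz)N_p.$$

Define
$$Z=\frac{7\sqrt\delta}{n}z^\top Sz+\sqrt{\frac{2|\Pi z|^2}{\Lambda n}},\qquad W=N_p\big(1+N(Qz)\big)^2.$$
Lemma A.3 gives $\mathbb EZ\le Ck/\sqrt\Lambda$, and Lemma A.2 gives $\mathbb EW^2\le B$.

We have shown that $|z^\top Hz|\le WZ$. Cauchy–Schwarz also gives $|z^\top Hz|\le W$. Hence $|z^\top Hz|\le W\sqrt Z$, whose expectation is at most $B\Lambda^{-1/4}$. ∎

*Proof of Theorem 3.3.* Divide the coordinates into consecutive intervals, closing an interval as soon as its eigenvalues sum to at least $1/T$. There are at most $T+1$ intervals, and each has eigenvalue sum at most $2/T$.

Fix an interval, with coordinate projection $\Pi$. Let $\Delta=\Pi z$, and let $\xi$ be the projection of $z$ onto the $n_0$ preceding coordinates. Then $\kappa(z^k)$ is the sum over intervals of
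$$\kappa\big((\xi+\Delta)^k\big)-\kappa(\xi^k)=\sum_{j=1}^k\binom kj\kappa(\xi^{k-j},\Delta^j).$$
With $n=\max\{n_0,1/\delta\}$, all eigenvalues in the interval are at most $1/n$. We bound the expected absolute value of each term.

*Case $j=1$.* Lemma A.5 gives $B/\sqrt\Lambda$.

*Case $j=2$.* Split $\Delta=\Delta'+\Delta''$ into the coordinates up to $\Lambda n$ and those beyond. The term equals
$$\kappa(\xi^{k-2},\Delta',\Delta)+\kappa(\xi^{k-2},\Delta',\Delta'')+\kappa(\xi^{k-2},\Delta'',\Delta'').$$
Lemma A.5 bounds the first two summands, and Lemma A.6 bounds the third. The total is at most $B\Lambda^{-1/4}$.

*Case $j\ge3$.* Put $X=|\Pi u|^2$ and $\mu=\tilde{\mathbb E}X\le2/T$. By Lemma A.2,
$$\tilde{\mathbb E}X^3=\mu^3+\tilde{\mathbb E}[(X-\mu)(X^2+\mu X+\mu^2)]\le\mu^3+C\sqrt\delta\le CT^{-3}.$$
By (4), $\mathbb E\|\langle\omega,\Delta\rangle^3\|_2^2\le CT^{-3}$. Separating these three factors by Cauchy–Schwarz bounds the term by $BT^{-3/2}$.

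Since $\Lambda^{-1/4}=T^{-3/2}$, summing over intervals proves (3). The same argument applies to every order between $3$ and $k$. The forms of orders $1$ and $2$ vanish identically.

Finally, let $g'$ be an independent copy of $g$, and put $G_l(z)=\mathbb E_{g'}\langle m+g',z\rangle^l$. Every positive integer power of the circular complex Gaussian $\langle g'+\mathrm ig,z\rangle$ has mean zero. Therefore
$$\tilde{\mathbb E}\langle w,z\rangle^j=\mathbf E\,\mathbb E_{g'}\langle\omega+m+g',z\rangle^j=G_j(z)+\sum_{l=3}^j\binom jl\kappa(z^l)G_{j-l}(z).$$
We have $\mathbb E\kappa(z^l)^2\le B$ and $\mathbb EG_{j-l}^4\le B$. Two applications of Cauchy–Schwarz give
$$\mathbb E|\kappa(z^l)G_{j-l}|\le\big(\mathbb E|\kappa(z^l)|\big)^{1/2}\big(\mathbb E\kappa(z^l)^2\;\mathbb EG_{j-l}^4\big)^{1/4}\le BT^{-1/4}.$$
Undoing the rescaling proves the theorem. ∎

### A.3 Proof of Theorem 3.4

**Lemma A.7.** There is $k=\mathrm{poly}(L/\varepsilon)$ with the following property. Suppose $\mathcal D$ is $L$-regular and unit vectors $w,w'$ satisfy $|M_{ab}(w)-M_{ab}(w')|\le2^{-k}$ for all $a+b\le k$. Then, for every $\theta$, the errors of $f_{w,\theta}$ and $f_{w',\theta}$ differ by at most $\varepsilon/4$, and so do their balances.

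*Proof.* Let $Z=(\langle w,x\rangle,\langle w,y\rangle)$, and define $Z'$ from $w'$ in the same way. Add independent $\mathcal N(0,\sigma^2I_2)$ noise to each, where $\sigma=\varepsilon/(64L)$. By anti-concentration, this moves a coordinate of a given vector across $\theta$ with probability at most $2L\sigma=\varepsilon/32$. It remains to bound the total variation distance of the smoothed laws by $\varepsilon/8$.

Set $R=\sqrt k/(C'L)$ for a large constant $C'$. On $|t|\le R$, Taylor's theorem bounds the difference of the characteristic functions of $Z$ and $Z'$ by
$$2^{-k}e^{2R}+2(CLR/\sqrt k)^k\le2^{-k/2}.$$
By Fourier inversion, the smoothed densities differ everywhere by at most $\sigma^{-2}(2^{-k/2}+e^{-\sigma^2R^2/2})$.

By Chebyshev's inequality, both smoothed laws put all but $\varepsilon/32$ of their mass in a common disc of area $O(L^2/\varepsilon)$. A sufficiently large $k=\mathrm{poly}(L/\varepsilon)$ gives the claim. ∎

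*Proof of Theorem 3.4.* Take $k\ge3$ from Lemma A.7, and put $\eta=2^{-k}/5$. In this proof, $B$ denotes $(kL)^{O(k)}$. Fix $f_{w^*,\theta^*}$ with balance at least $\beta$ and error at most $\mathrm{OPT}_\beta+\varepsilon/4$.

*Step 1.* Use $Bd^{O(k)}/\eta^2$ samples to form empirical polynomials $\hat M_{ab}$. By Chebyshev's inequality, with probability $0.99$ every $\hat M_{ab}-M_{ab}$ has coefficients of total absolute value at most $\eta$. Then $|\tilde{\mathbb E}\hat M_{ab}-\tilde{\mathbb E}M_{ab}|\le\eta$ for every pseudo-expectation.

*Step 2.* Enumerate target values $t_{ab}\in[-B,B]$ on a grid of spacing $\eta$. For each choice, impose the constraints $|\tilde{\mathbb E}\hat M_{ab}-t_{ab}|\le2\eta$. Run the algorithm of Theorem 3.2 up to its time bound, with $K=8k$ and $\delta=T^{-24k}$.

For some choice of targets, evaluation at $w^*$ is feasible. With probability $0.99$, that run returns a concentrated $\tilde{\mathbb E}$ with
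$$|\tilde{\mathbb E}M_{ab}-M_{ab}(w^*)|\le4\eta.$$

*Step 3.* Let $j=a+b$, and let $x_1,\dots,x_j$ consist of $a$ copies of $x$ and $b$ copies of $y$. By polarization,
$$\langle w,x\rangle^a\langle w,y\rangle^b=\frac1{2^jj!}\sum_{\sigma\in\{\pm1\}^j}\sigma_1\cdots\sigma_j\Big\langle w,\sum_l\sigma_lx_l\Big\rangle^j.$$
Each signed sum is $kL$-subgaussian, whatever the dependence between $x$ and $y$. Theorem 3.3 therefore gives
$$|\mathbb E_{w\sim\mathcal N(m,\Sigma)}M_{ab}(w)-\tilde{\mathbb E}M_{ab}|\le BT^{-1/4}.$$

We have $|\nabla M_{ab}(w)|\le B|w|^{j-1}$ and $\|\Sigma\|\le\delta$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,M_{ab}(w)\le B\delta$ and $\mathrm{Var}|w|^2\le4\delta$. Also $\mathbb E|w|^2=1$.

Choose $T=(kL)^{O(k)}$ sufficiently large. By Chebyshev's inequality, with probability $0.99$ the candidate $w/|w|$ matches all these moments of $w^*$ to within $5\eta$. Lemma A.7 then applies to it.

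*Step 4.* On fresh samples, estimate error and balance to within $\varepsilon/8$, uniformly over candidates and thresholds, with probability $0.99$. This is possible within the time bound because the threshold events of each candidate have constant VC dimension.

Among halfspaces with empirical balance at least $\beta-\varepsilon/2$, return one of least empirical error. The candidate from Step 3 with threshold $\theta^*$ is eligible, so both guarantees follow.

If $y$ is standard Gaussian, balance depends only on $\theta$. We then restrict to thresholds with true balance at least $\beta$.

Finally, $1/\delta$ and the number of grid points are $\exp(\mathrm{poly}(L/\varepsilon))$, which gives the running time. ∎

### A.4 Proof of Theorem 3.5

We first work in dimension $n$, and put $\gamma=1/\sqrt{\log n}$. The first lemma is a form of the known passage from LWE to continuous LWE [9, 14].

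**Lemma A.8.** From two input samples in expectation, one can generate $u\sim\mathcal N(0,I_n)$ together with a flag called *safe*. For LWE input, safe implies $|\langle s,u\rangle|>\gamma/5$. For uniform input, safe is independent of $u$ and has probability at least $1/3$.

*Proof.* Let $a(u)=\lfloor qu/\gamma\rfloor\bmod q$, coordinatewise. By Poisson summation, the density of $\mathcal N(0,1)$ modulo $\gamma$ is at most $(1+3e^{-2\pi^2/\gamma^2})/\gamma$. Thus $\Pr[a(u)=a]\le2q^{-n}$ for every $a$.

Accept an input $(a,b)$ with probability $q^n\Pr[a(u)=a]/2$. Then sample a standard Gaussian $u$ conditioned on $a(u)=a$. Both operations factor over coordinates, and the resulting $u$ is exactly standard Gaussian. Declare safe if $b\in[q/4,3q/4]$.

For LWE input, $(q/\gamma)\langle s,u\rangle$ is within $n+|e|\le q/50$ of $b$ modulo $q$. This proves the first property. For uniform input, $b$ is uniform and independent of $u$. ∎

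**Construction of the pairs.** Draw $n^2$ independent uniform unit vectors $v_j$ once. With probability $1-o(1)$,
$$\max_j|\langle s,v_j\rangle|\le\log n,\qquad \frac1{n^2}\sum_j|\langle a,v_j\rangle|\ge\frac{|a|}{2\sqrt n}\quad\text{for all }a.\tag{5}$$
The first statement follows from the spherical tail bound. For the second, $\mathbb E|\langle a,v_j\rangle|\ge\sqrt{2/(\pi n)}$ for unit $a$. Symmetrization and contraction bound the expected uniform deviation by $4/n$, and Markov's inequality applies.

A *move* has a projection $\Pi$, a time $\tau$ and a cutoff $r$. From $u$, it proposes
$$u'=(I-\Pi)u+e^{-\tau}\Pi u+\sqrt{1-e^{-2\tau}}\,\Pi h,\qquad h\sim\mathcal N(0,I_n).$$
It returns $u'$ if $|u'-u|\le r$, and $u$ otherwise. For Gaussian $u$, the pair $(u,u')$ is exchangeable and the cutoff rule is symmetric. Every move therefore preserves the standard Gaussian law.

We use two types of move with equal probability.

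- *Directional:* $\Pi=v_jv_j^\top$ for a uniform $j$, with $\tau=\log^{-6}n$ and $r=\gamma/(6\log n)$.
- *Isotropic:* $\Pi=I$, with $\tau=n^{-4}$ and $r=1/n$.

In both cases $u'-u$ is a centered Gaussian with covariance at most $2\tau\Pi$. The cutoff is thus exceeded with probability $n^{-\omega(1)}$.

To generate a pair, obtain $u$ from Lemma A.8 and choose $(\Pi,\tau,r)$ independently. Let $x$ be the result of the move from $u$. If the flag is safe, let $y$ be the result of an independent run of the same move from $u$. Otherwise set $y=x$.

Given $u$ and the flag, each of $x$ and $y$ has the law of one move from $u$. Both marginals are therefore exactly Gaussian.

By (5), a move changes $\langle s,u\rangle$ by at most $\gamma/6$. For LWE input, Lemma A.8 then shows that the halfspace through the origin with normal $s$ separates no pair.

Write $\mathbb E_0$ for expectation over pairs generated from uniform input. The next lemma uses the semigroup approach to isoperimetry [17]. Its norms are taken under the standard Gaussian law.

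**Lemma A.9.** If the second statement of (5) holds, then every measurable $F:\mathbb R^n\to[0,1]$ satisfies
$$\|F-\mathbb EF\|_1\le\sqrt n\log^{10}n\cdot\mathbb E_0|F(x)-F(y)|+1/n.$$

*Proof.* Let $D_j$ be $\mathbb E|F(x)-F(y)|$ when $x$ and $y$ are independent moves along $v_j$ from a common Gaussian point, with no cutoff. Let $\bar D$ be the average of the $D_j$. Define $D_{\rm iso}$ in the same way for the isotropic move. Then
$$\mathbb E_0|F(x)-F(y)|\ge(\bar D+D_{\rm iso})/6-n^{-3}.\tag{6}$$
Without the cutoff, $(x,y)$ is a stationary Ornstein–Uhlenbeck pair on the range of $\Pi$, with time lag $2\tau$.

Let $E_jF$ be the Gaussian average of $F$ along $v_j$. Chain $M=\lceil2\log^7n\rceil$ pairs along $v_j$, so that the total time is at least $4\log n$. The triangle inequality and the unit spectral gap of the process give
$$\|F-E_jF\|_1\le MD_j+n^{-4}.$$

Let $U_tF(x)=\mathbb E_hF(e^{-t}x+\sqrt{1-e^{-2t}}\,h)$. Since $E_jF$ is constant along $v_j$, Gaussian integration by parts gives
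$$\partial_{v_j}U_tF(x)=\frac{\mathbb E_h\big[\langle h,v_j\rangle\,(F-E_jF)(e^{-t}x+\sqrt{1-e^{-2t}}\,h)\big]}{\sqrt{e^{2t}-1}}.$$
Splitting at $|\langle h,v_j\rangle|=\log n$, we obtain
$$\|\partial_{v_j}U_tF\|_1\le t^{-1/2}\big(3D_j\log^8n+n^{-3}\big).$$
Applying (5) to the gradient at each point yields
$$\mathbb E|\nabla U_tF|\le2\sqrt{n/t}\,\big(3\bar D\log^8n+n^{-3}\big).\tag{7}$$

For smooth $G$ and independent standard Gaussians $x,h$, differentiating along a rotation gives
$$\mathbb E|G(x)-G(x\cos\phi+h\sin\phi)|\le\phi\,\mathbb E|\nabla G|.$$
Since $\arccos e^{-t}\le\sqrt{2t}$, it follows that
$$\|G-U_tG\|_1\le\sqrt{2t}\,\mathbb E|\nabla G|,\qquad \|G-\mathbb EG\|_1\le\tfrac\pi2\,\mathbb E|\nabla G|.$$

Put $t_i=2^{i+1}n^{-4}$, and let $J=O(\log n)$ be the first index with $t_J\ge1$. Jensen's inequality gives $\|F-U_{t_0}F\|_1\le D_{\rm iso}$. Telescoping with $U_{t_{i+1}}=U_{t_i}U_{t_i}$ and using (7), we get
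$$\begin{aligned}\|F-\mathbb EF\|_1&\le D_{\rm iso}+\sum_{i<J}\sqrt{2t_i}\,\mathbb E|\nabla U_{t_i}F|+\tfrac\pi2\,\mathbb E|\nabla U_{t_J}F|\\&\le D_{\rm iso}+C\sqrt n\log n\,\big(\bar D\log^8n+n^{-3}\big).\end{aligned}$$
Together with (6), this proves the lemma for large $n$. ∎

*Proof of Theorem 3.5.* Append $d-n$ independent standard Gaussian coordinates to each endpoint. For LWE input, conditional on $s$ and on directions satisfying (5), the pairs are independent and satisfy the promise of the theorem.

For uniform input, let $f$ be any cut, and let $F$ be its average over the appended coordinates. Then
$$\mathrm{err}(f)=\mathbb E_0\big[F(x)(1-F(y))+F(y)(1-F(x))\big].$$
This is at least $\mathbb E_0|F(x)-F(y)|$, and also at least $\mathbb E\min\{F,1-F\}$. By Lemma A.9,
$$\mathrm{bal}(f)\le\mathbb E\min\{F,1-F\}+\|F-\mathbb EF\|_1\le(1+\sqrt n\log^{10}n)\,\mathrm{err}(f)+1/n.$$
For large $n$, every cut of balance at least $\beta_0/4$ therefore has error at least $3\varepsilon_n$.

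The distinguisher runs the learner on the generated pairs. It stops the learner and each evaluation of its output after $\mathcal T$ steps, using the value zero by default. It then tests the output on $n^2$ fresh pairs. It accepts if the empirical balance is at least $\beta_0/2$ and the empirical error is at most $2\varepsilon_n$.

By Hoeffding's inequality, it accepts LWE input with probability at least $2/3-o(1)$ and uniform input with probability $o(1)$. Its running time is $\mathcal T\cdot\mathrm{poly}(d)$. ∎

*Proof of Corollary 3.6.* For parts 1 and 2, take $d=n$ and $\varepsilon=\varepsilon_n$. Then $\mathrm{poly}(d,1/\varepsilon)=\mathrm{poly}(n)$ and $d^{O((1/\varepsilon)^c)}=2^{n^{c/2+o(1)}}$.

For part 3, choose $\alpha<1$ with $\alpha(1/2+c)>1/2$, and take $d=\lceil2^{n^\alpha}\rceil$. Then $(\log d)^{-1/2-c}\le\varepsilon_n$ for large $n$, and $\mathrm{poly}(d)=2^{O(n^\alpha)}$. ∎

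## Appendix B: Limitations

The two bounds do not match quantitatively. The exponent in Theorem 3.4 is $\exp(\mathrm{poly}(1/\varepsilon))$, which is larger than that of the improper algorithm in [15]. Corollary 3.6 excludes only exponents $(1/\varepsilon)^{2-c}$, and it is conditional on LWE.

Theorem 3.4 concerns a single cut under subgaussian population marginals. It does not by itself improve the nearest neighbor data structure of [15], whose recursion works with finite datasets and conditioned distributions.
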